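# Blow-up and Regularity for Wave Systems with Linear and Gradient-Driven Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularity of solutions $u:[0,\infty)\times\mathbb R^n\to\mathbb R^m$ of the dissipative system

$$u_{tt}+\lambda u_t+\nabla f(u_t)-\Delta u=0,$$

where $\lambda>0$, $f$ is smooth and convex with minimum at $0$, the matrix $\lambda I+\nabla^2f(v)$ is comparable to $(1+|v|)^{p-1}I$, and $|\nabla^3f(v)|\le C(1+|v|)^{p-2}$. We prove that such a damping can create singularities. For every $n\ge3$ and every $p>n/(n-2)$ there are an integer $m$, a function $f$ of this kind, and smooth compactly supported data, arbitrarily small in $H^2\times H^1$, for which the velocity becomes unbounded in finite time. In dimension three the exponent is sharp: if $1\le p\le3$, then smooth compactly supported data give global smooth solutions for every $m$ and every such $f$. The singular examples are systems with a large, non-explicit number of components.

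**Keywords:** dissipative wave systems, nonlinear damping, convex dissipation potential, finite time blow-up, global regularity.

**AMS Subject Classification:** 35L71; 35B44; 35B65; 47H05.

## 1 Introduction

Let $f:\mathbb R^m\to\mathbb R$ be a smooth convex function with minimum at the origin, and let $\lambda>0$. This paper is concerned with the evolution system

$$(GW)\qquad u_{tt}+\lambda u_t+\nabla f(u_t)-\Delta u=0,\qquad t\ge0,\ x\in\mathbb R^n .$$

It is the hyperbolic form, with the Dirichlet integral as potential, of the oscillator with gradient-driven damping

$$(GD)\qquad \ddot x+\lambda\dot x+\nabla f(\dot x)+\nabla\Phi(x)=0 .$$

Wu and Xue [20] proved convergence theorems for $(GD)$ in Hilbert space, and proposed a Klein–Gordon equation with the cubic damping $u_t+\alpha|u_t|^2u_t$ as an application. In their abstract setting the gradients are Lipschitz on bounded sets, so regularity of the trajectories is automatic. For $(GW)$ it is not. We ask whether convexity of $f$ keeps smooth solutions smooth.

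The classical model is the scalar equation

$$(LS)\qquad u_{tt}-\Delta u+|u_t|^{p-1}u_t=0 .$$

By the work of Lions and Strauss [10], it is globally well posed in $H^k\times H^{k-1}$ for $1\le k\le2$, whatever the exponent $p$. The argument uses only monotonicity. Applied to $(GW)$ with smooth compactly supported data, it gives a unique global *strong solution*, that is, a solution whose space-time derivatives of order at most two are bounded in $L^2(\mathbb R^n)$ on finite time intervals (see also [1]). Joly, Métivier and Rauch [7] showed that the damping in $(LS)$ can even weaken an existing singularity.

Above $H^2$ the monotonicity argument stops. The $H^2$ bound is critical for the scaling when $p=n/(n-2)$, which in three dimensions is the cubic case. Todorova, Uğurlu and Yordanov [18] proved global smoothness for radial solutions of $(LS)$ when $n=p=3$. Wakasa and Yordanov [19] extended this to all $p\ge3$, using the one-dimensional estimates of Haraux [5]. So there is no critical exponent for the radial scalar problem in $\mathbb R^3$. Regularity for general data in the critical and supercritical range is stated as an open problem in [19].

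We show that for gradient-driven damping a critical exponent does exist, and we determine it in dimension three. The class considered is described by assumption $(\mathcal A_p)$ in Section 3: the Hessian of the total dissipation potential is comparable to $(1+|v|)^{p-1}I$, and its derivative obeys the corresponding upper bound.

- If $n\ge3$ and $p>n/(n-2)$, then for some $m$ and some $f$ in this class, a solution with smooth compactly supported data has unbounded velocity in finite time (Theorem 2). For large velocities the total damping is the gradient of a power of a smooth norm.
- If $n=3$ and $1\le p\le3$, then for every $m$ and every $f$ in this class, all solutions with smooth compactly supported data are smooth (Theorem 1). No symmetry is assumed.

The first statement is the main result. It implies that, for systems in any dimension $n\ge3$, the Lions–Strauss range $k\le2$ cannot be enlarged on the basis of convexity (Corollary 1). It does not assert blow-up for the scalar equation $(LS)$.

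The closest earlier construction is that of Tao [16], for energy-supercritical defocusing systems $u_{tt}-\Delta u+\nabla V(u)=0$. We take from it the plan of first building a discretely self-similar map in a light cone and then fitting the nonlinearity to it. There the potential only has to be positive. Here it has to be convex, which constrains every *pair* of points of the cone. The same constraint occurs in the elliptic counterexamples of Šverák and Yan [15] and of Mooney and Savin [11]. Our new ingredient is a cascade of absorbed and re-emitted high-frequency waves, which meets it throughout the supercritical range. The remaining error is removed with two devices of Nash, oscillating corrections [12] and free maps [13].

Section 2 explains the mechanism informally. Section 3 proves the regularity theorem, and Section 4 constructs the singular solutions. These last two sections are independent.

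## 2 The Mechanical Interpretation

Throughout the paper we write $\Box=\partial_t^2-\Delta$, $\partial=(\partial_t,\nabla_x)$ and

$$g(v)=f(v)+\tfrac\lambda2|v|^2 ,$$

so that $(GW)$ reads $\Box u+\nabla g(u_t)=0$. The rest of this section is motivation and is not used in the proofs.

Think of $u$ as the displacement of an elastic medium with $m$ degrees of freedom at each point, subject to the friction force $-\nabla g(u_t)$. Any first derivative $w$ of $u$ satisfies

$$\frac{d}{dt}\,\frac12\int|\partial w|^2\,dx=-\int\langle\nabla^2g(u_t)w_t,w_t\rangle\,dx\le0 .$$

Call this decreasing quantity the second energy. On a ball of small radius $\varepsilon$, friction and inertia balance when the velocity has size $\varepsilon^{-\gamma}$, where $\gamma=1/(p-1)$. The second energy of such a motion is about $\varepsilon^{n-2-2\gamma}$.

Although friction always removes energy, it can pass part of it from one component to another, and from a low frequency to a high one. Suppose that a wave is about to leave a backward light cone. Let it be partly absorbed in a layer of thickness $\varepsilon$ along the boundary. In the same layer, let a new wave be emitted towards the vertex, with frequency $1/\varepsilon$ times higher.

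Convexity allows the new wave to carry a fixed small fraction of the absorbed second energy, independent of $\varepsilon$. To repeat the process at scale $\varepsilon$, only the fraction $\varepsilon^{n-2-2\gamma}$ is needed. For small $\varepsilon$ the cascade can therefore go on forever, provided that $n-2-2\gamma>0$. This is the condition $p>n/(n-2)$.

## 3 Global Regularity Results

Put $[v]=1+|v|$. For $p\ge1$ we consider the following assumption, in which $c,C$ are positive constants:

$$(\mathcal A_p)\quad\begin{cases}(\mathcal A_p-i)& f\in C^\infty(\mathbb R^m)\text{ is convex and }\min f=f(0)=0;\\ (\mathcal A_p-ii)& c[v]^{p-1}I\le\nabla^2g(v)\le C[v]^{p-1}I\ \text{ for all }v;\\ (\mathcal A_p-iii)&|\nabla^3g(v)|\le C[v]^{p-2}\ \text{ for all }v.\end{cases}$$

Convexity gives $\int\langle\nabla g(v),(-\Delta)^rv\rangle\,dx\ge0$ for $0\le r\le1$. For $r>1$ this can fail, already for powers (Li and Sire [9]). We show that it persists slightly beyond $r=1$, by an amount depending on $g$. This is a self-improvement in the spirit of Gehring [2], and the proof uses Hedberg's maximal function argument [6].

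**Lemma 1.** *Under $(\mathcal A_p)$ there exists $\sigma\in(0,1)$ such that*

$$\int_{\mathbb R^n}\langle\nabla g(v),(-\Delta)^{1+\sigma}v\rangle\,dx\ge0\qquad\text{for all }v\in C_c^\infty(\mathbb R^n;\mathbb R^m).$$

*Proof.* The symbol $|\xi|^{2+2\sigma}$ is a positive multiple of the average of $|\omega\cdot\xi|^{2+2\sigma}$ over unit vectors $\omega$. By restriction to lines we may thus assume $n=1$.

Let $F=\nabla g(v)$. For $a<b$ put $R(a,b)=\max\{[v(a)],[v(b)]\}$ and

$$j(a,b)=\int_a^b\langle F',v'\rangle\,dx-\frac{\langle F(b)-F(a),v(b)-v(a)\rangle}{b-a},$$

$$e(a,b)=\frac{R(a,b)^{p-3}|v(b)-v(a)|^4}{b-a},\qquad E(a,b)=\iint_{a<x<y<b}\frac{e(x,y)}{(y-x)^2}\,dx\,dy .$$

We claim that, with positive constants depending only on $g$,

$$j(a,b)\ge c_1E(a,b)-C_1e(a,b).\tag{3.1}$$

The three quantities scale in the same way, so take $(a,b)=(0,1)$ and omit it from the notation. Set $d=v(1)-v(0)$ and $D=\int_0^1[v]^{p-1}|v'|^2dx$.

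*Step 1: $E\le CD$.* Let $M$ be the maximal function of $[v]^{(p-1)/2}|v'|\mathbf 1_{[0,1]}$. Consider $x,y\in[0,1]$, in either order, with $[v(y)]\le[v(x)]=:r$. Then $|v(y)-v(x)|\le2r$. Between $x$ and $y$, the path $v$ therefore covers a length at least $|v(y)-v(x)|/4$ inside the ball of centre $v(x)$ and radius $r/2$. On this ball $[\,\cdot\,]\ge r/2$. With $A=r^{(p+1)/2}$ we obtain

$$r^{(p-1)/2}|v(y)-v(x)|\le C\min\{A,|y-x|M(x)\}.$$

The contribution to $E$ of all such $y$, for fixed $x$, is at most

$$C\int_0^\infty A^{-2}\min\{A,hM(x)\}^4\,\frac{dh}{h^3}=CM(x)^2 .$$

The maximal theorem gives $E\le CD$.

*Step 2: proof of (3.1).* Let $\delta>0$ be a small constant, and suppose first that $D<\delta R^{p+1}$. Then $v$ stays in the ball of radius $R/2$ about an endpoint value at which $[v]=R$, because leaving that ball would force $D\ge(R/2)^{p+1}$. On this ball $[\,\cdot\,]$ is comparable to $R$. Hence, with $\beta=\|v'-d\|_{L^2(0,1)}$,

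$$|d|^2+\beta^2=\|v'\|_{L^2(0,1)}^2\le C\delta R^2 .$$

Since $v'-d$ has mean zero,

$$\begin{aligned}j&=\int_0^1\langle\nabla^2g(v)(v'-d),v'-d\rangle\,dx+\int_0^1\big\langle\big(\nabla^2g(v)-\nabla^2g(v(0))\big)d,v'-d\big\rangle\,dx\\&\ge cR^{p-1}\beta^2-CR^{p-2}(|d|+\beta)|d|\beta\ \ge\ \tfrac c2R^{p-1}\beta^2-Ce,\end{aligned}$$

provided $\delta$ is small enough. We fix such a $\delta$. Also $|v(y)-v(x)|^4\le(y-x)^2\|v'\|_{L^2(0,1)}^2\int_x^y|v'|^2$. Integration gives

$$E\le CR^{p-3}\|v'\|_{L^2(0,1)}^4\le C(e+R^{p-1}\beta^2),$$

and (3.1) follows in this case.

Suppose now that $D\ge\delta R^{p+1}$. Then $R^{p-1}|d|^2=(R^{p+1}e)^{1/2}\le(De/\delta)^{1/2}$, so

$$j\ge cD-CR^{p-1}|d|^2\ge\tfrac c2D-C'e .$$

Step 1 completes the proof of (3.1).

*Step 3: integration over all intervals.* By Plancherel's theorem,

$$\int_{\mathbb R}j(a,a+h)\,da=\frac1{2\pi}\int\Big(h\xi^2-\frac4h\sin^2\frac{h\xi}2\Big)\operatorname{Re}\big(\hat F\cdot\overline{\hat v}\big)\,d\xi .$$

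For $0<\sigma<1$, the integral of the nonnegative bracket against $h^{-2-2\sigma}dh$ is a finite positive multiple of $|\xi|^{2+2\sigma}$. Moreover,

$$\iint_{a<x,\ b>y}(b-a)^{-2-2\sigma}\,da\,db=\frac{(y-x)^{-2\sigma}}{2\sigma(1+2\sigma)} .$$

Integrating (3.1) against $(b-a)^{-2-2\sigma}$, we find, with $c_\sigma>0$,

$$c_\sigma\int\langle F,(-\partial_x^2)^{1+\sigma}v\rangle\,dx\ge\Big(\frac{c_1}{2\sigma(1+2\sigma)}-C_1\Big)\iint_{x<y}\frac{e(x,y)}{(y-x)^{2+2\sigma}}\,dx\,dy .$$

The last integral is finite, since $\int e(x,x+h)\,dx\le C_v\min\{h^3,h^{-1}\}$. Its coefficient is positive when $\sigma$ is small. $\square$

The gain in Lemma 1 is enough to reach the local theory of Ponce and Sideris [14]. We include the short argument.

**Theorem 1 [Global Regularity].** *Assume $(\mathcal A_p)$, with $m\ge1$ arbitrary. Suppose that $n=3$ and $1\le p\le3$, or that $n\le2$ and $p\ge1$. Then for all data $u(0),u_t(0)\in C_c^\infty(\mathbb R^n;\mathbb R^m)$, the solution of $(GW)$ belongs to $C^\infty([0,\infty)\times\mathbb R^n)$.*

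*Proof.* The vector $\partial u$ solves a semilinear symmetric hyperbolic system. So there is a smooth solution, compactly supported in $x$, on a maximal interval $[0,T^*)$, and $\partial u$ is unbounded if $T^*<\infty$ [17, Chapter 16]. Suppose $T^*<\infty$, and put $r=1+\sigma$.

Multiply the equation by $u_t+(-\Delta)^ru_t$. Lemma 1 gives a constant $E_0$ such that

$$\|\partial u(t)\|_{H^r}\le E_0,\qquad 0\le t<T^*.\tag{3.2}$$

If $n\le2$, this bounds $\partial u$ and we are done. Let $n=3$ and $p\le3$.

We use Moser's composition estimate: if $G(0)=0$, $\|w\|_\infty\le1$ and $1<k\le2$, then $\|G(w)\|_{H^k}\le C\|G\|_{C^2(B_1)}\|w\|_{H^k}$. Apply it to $w=v/M$ and $G(w)=M^{-3}\nabla g(Mw)$, where $M=1+\|v\|_\infty$. As $p\le3$, these maps $G$ are bounded in $C^2(B_1)$ uniformly in $M$. Therefore

$$\|\nabla g(v)\|_{H^k}\le C(1+\|v\|_\infty^2)\|v\|_{H^k},\qquad 1<k\le2.\tag{3.3}$$

Choose $q>2$ with $r>\frac32-\frac1q$. On an interval $I=[t_0,t_0+\tau]\subset[0,T^*)$ with $\tau\le1$, the Strichartz estimates [8] and Sobolev embedding give

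$$Z:=\|u_t\|_{L^q(I;L^\infty)}\le C\big(\|\partial u(t_0)\|_{H^r}+\|\Box u\|_{L^1(I;H^r)}\big).$$

By (3.2) and (3.3), $Z\le CE_0(1+\tau^{1-2/q}Z^2)$. Since $Z$ is continuous in $\tau$ and vanishes at $\tau=0$, we get $Z\le2CE_0$ for all $\tau$ below a threshold independent of $t_0$. Hence $\int_0^{T^*}\|u_t\|_\infty^2dt<\infty$.

The energy inequality, (3.3) with $k=2$, and Gronwall's lemma now bound $\partial u$ in $H^2\subset L^\infty$. This is a contradiction. $\square$

*Example 1.* For $\alpha>0$, the function $f(v)=\frac\alpha4|v|^4$ satisfies $(\mathcal A_3)$. So Theorem 1 applies to $u_{tt}+u_t+\alpha|u_t|^2u_t-\Delta u=0$ in $\mathbb R^3$, for real, complex or vector-valued $u$.

## 4 Blow-up Results

In this section $n\ge3$ and $p>n/(n-2)$. We set

$$\gamma=\frac1{p-1},\qquad r_c=\frac n2-\gamma>1,$$

and note that $p\gamma=\gamma+1$.

**Theorem 2 [Finite Time Blow-up].** *Let $n\ge3$, $p>n/(n-2)$ and $\lambda>0$. There exist an integer $m$, a norm $N$ on $\mathbb R^m$ which is smooth away from $0$, and an even function $f$ satisfying $(\mathcal A_p)$, with the following properties.*

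(i) *For all large $|v|$, $\ \lambda v+\nabla f(v)=\frac1{p+1}\nabla(N^{p+1})(v)$.*

(ii) *There are $T>0$ and data in $C_c^\infty(\mathbb R^n;\mathbb R^m)$ for which the strong solution of $(GW)$ is smooth in the cone $\{0\le t<T,\ |x|\le T-t\}$ and satisfies there*

$$c(T-t)^{-\gamma}\le|u_t(t,x)|\le C(T-t)^{-\gamma}.\tag{4.1}$$

*In particular, as $t\uparrow T$, the norm of $u_t(t)$ tends to infinity in $L^\infty$ and in $H^r$ for every $r>r_c$.*

(iii) *For any given $r\in[0,r_c)$, the time $T$, the support of the data and their norm in $H^{r+1}\times H^r$ can all be taken arbitrarily small.*

The proof needs some notation and four lemmas. Write $z=(t,x)$ and $s=-t$, and let

$$\Gamma=\{z:\ s>0,\ |x|\le s\}.$$

A number $\varepsilon\in(0,\frac14)$ will be fixed in Lemma 4, and $L=\varepsilon^{-3}$. A map $\phi$ on $\Gamma$ has *degree* $k$ if $\phi(Lz)=L^k\phi(z)$. Maps of degree $0$ live on the quotient $Q=\Gamma/L^{\mathbb Z}$. The coordinates $(\log s,x/s)$ identify $Q$ with the product of a circle and a closed ball. We give $Q$ the distance $d$ induced by the metric $|dz|/s$. Smoothness is always understood up to the boundary.

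For a smooth map $u$ from $\Gamma$ to a real Hilbert space, put $v=u_t$, $F=-\Box u$ and

$$K_u(z,z')=\langle F(z),v(z')\rangle,\qquad\Theta(u)=p\langle F,\partial v\rangle-\langle\partial F,v\rangle\in\mathbb R^{1+n}.$$

Both expressions are additive under orthogonal direct sums of maps. Complex spaces are regarded as real ones.

If $u$ has degree $1-\gamma$, then $v$, $F$ and $\Theta(u)$ have degrees $-\gamma$, $-p\gamma$ and $-2\gamma-2$. If also $K_u(z,z)>0$ everywhere, define

$$\rho(z)=K_u(z,z)^{1/(p+1)},\qquad J_u(z,z')=\frac{K_u(z,z')}{\rho(z)^p\rho(z')} .$$

Then $J_u$ is a smooth function on $Q\times Q$, and

$$J_u(z,z)=1,\qquad\partial_{z'}J_u(z,z')\big|_{z'=z}=\frac{\Theta(u)(z)}{(p+1)\rho(z)^{p+1}} .\tag{4.2}$$

The first lemma recovers the damping from the map. Its extension step is a symmetric version of a theorem of Ghomi [3]; compare also [11].

**Lemma 2.** *Let $u:\Gamma\to\mathbb R^m$ be smooth of degree $1-\gamma$. Suppose that, for some $c>0$ and all $z,z'$,*

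$$K_u(z,z)>0,\qquad-1<J_u(z,z')\le1-c\,d(z,z')^2.\tag{4.3}$$

*Then there is a norm $N$, smooth away from $0$, such that $G=N^{p+1}/(p+1)$ has positive definite Hessian away from $0$ and $\Box u+\nabla G(u_t)=0$ on $\Gamma$.*

*Proof.* The maps $y=v/\rho$ and $\nu=F/\rho^p$ are smooth on $Q$, and $J_u(z,z')=\langle\nu(z),y(z')\rangle$. By (4.3),

$$\langle\nu(z)-\nu(z'),y(z)-y(z')\rangle\ge2c\,d(z,z')^2 .$$

As $\nu$ is Lipschitz, $y$ is bi-Lipschitz, hence an embedding. Since $J_u>-1$, the sets $y(Q)$ and $-y(Q)$ are disjoint. Let $Y$ be their union, and regard $\nu$ as an odd vector field on $Y$. By (4.3) and compactness, there is $c'>0$ such that

$$\langle\nu(a),a\rangle=1,\qquad\langle\nu(a),b-a\rangle\le-c'|b-a|^2\qquad(a,b\in Y).\tag{4.4}$$

Thus $\nu$ is normal to $Y$, and $\langle\nu(b),\ddot b\rangle\le-2c'|\dot b|^2$ along smooth curves $b$ in $Y\setminus\partial Y$.

Extend $Y$ and $\nu$ slightly beyond $\partial Y$, keeping the symmetry, and let $\pi$ be the nearest point projection onto the extended manifold. Near $Y$ define the even function

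$$\phi_0(w)=\langle\nu(\pi w),w-\pi w\rangle+A|w-\pi w|^2 .$$

On $Y$ we have $\phi_0=0$ and $\nabla\phi_0=\nu$. Differentiating $\phi_0(b)=0$ twice along curves shows that $\nabla^2\phi_0\ge2c'$ on the tangent spaces of $Y$; at $\partial Y$ this follows by continuity. The Hessian of the last term on $Y$ is $2A$ times the normal projection. So $\nabla^2\phi_0$ is positive definite on $Y$ if $A$ is large.

Consequently there are $c''>0$ and a symmetric compact neighbourhood $W$ of $Y$ such that

$$\phi_0(b)\ge\phi_0(a)+\langle\nabla\phi_0(a),b-a\rangle+c''|b-a|^2\qquad(a,b\in W).$$

For nearby pairs this is Taylor's formula. For the other pairs it follows from (4.4) by continuity, once $W$ is small enough.

For $b\in\mathbb R^m$, let $\phi_1(b)$ be the maximum of the right-hand side over $a\in W$. Then $\phi_1$ is even, $\phi_1=\phi_0$ on $W$, and $\phi_1-c''|\cdot|^2$ is convex. Let $\phi_\delta$ be its mollification by an even nonnegative kernel, so that $\nabla^2\phi_\delta\ge2c''I$. Take an even cutoff $\kappa$, supported in the interior of $W$ and equal to $1$ near $Y$. For small $\delta$, the smooth even function

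$$\phi=\phi_\delta+\kappa(\phi_1-\phi_\delta)$$

satisfies $\nabla^2\phi\ge c''I$ and agrees with $\phi_0$ near $Y$. Its unique minimum is at $0\notin Y$, so $\phi(0)<0$.

The set $\{\phi\le0\}$ is therefore the unit ball of a norm $N$ whose unit sphere is smooth and positively curved. It follows that

$$\nabla^2G=pN^{p-1}\nabla N\otimes\nabla N+N^p\nabla^2N>0\qquad\text{away from }0 .$$

On $Y$ we have $N=1$, and $\nabla N$ is parallel to $\nu$. Euler's identity and (4.4) give $\nabla N=\nu$ there. Finally, $\nabla G(v)=\rho^p\nu=F$. $\square$

We shall obtain (4.3) by superposing waves. For $\xi\in\mathbb R^n\setminus\{0\}$, write

$$\omega=\xi/|\xi|,\qquad\zeta=(-|\xi|,\xi),\qquad X=\partial_t+\omega\cdot\nabla_x .$$

Fix a real, smooth, radial function $\psi\not\equiv0$ supported in $\{1\le|\xi|\le2\}$. For $h\in\mathbb R^{1+n}$, let $\ell_+(h)=1$ and $\ell_-(h)=\min\{|h|^2,1\}$.

**Lemma 3.** (i) *If $b_i\to b$ in $L^1(\mathbb R^n)$ and $|h_i|\to\infty$, then $\int b_i(\xi)e^{\mathrm i\zeta\cdot h_i}d\xi\to0$.*

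(ii) *There is $c_0>0$ such that, for all $x\in\mathbb R^n$ and $h\in\mathbb R^{1+n}$,*

$$\int_{\{\xi\cdot x\ge0\}}\psi^2\,\big(1\pm\cos(\zeta\cdot h)\big)\,d\xi\ge c_0\,\ell_\pm(h).$$

*Proof.* We have $\zeta\cdot h=|\xi|\,(-1,\omega)\cdot h$. If $h\ne0$, then $(-1,\omega)\cdot h\ne0$ for almost every $\omega$.

(i) By density, assume $b_i=b\in C_c^\infty(\mathbb R^n\setminus\{0\})$. Integration by parts in $|\xi|$ bounds the integral by $C\int_{S^{n-1}}\min\{1,|(-1,\omega)\cdot h_i|^{-1}\}\,d\omega$. Along any subsequence on which $h_i/|h_i|$ converges, this tends to zero by dominated convergence.

(ii) By rotation invariance we may fix the half-space. Both integrals are continuous in $h$ and positive for $h\neq0$. By (i), they have a positive limit at infinity. At $h=0$, the one with the plus sign is positive, and the other has a nondegenerate minimum with value zero. $\square$

Next we define the cascade. Choose a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Choose a smooth $\beta:\mathbb R^n\to[0,1]$ with $\beta(y)=1$ for $|y|\le4$ and $\beta(y)=0$ for $|y|\ge5$. On $\Gamma$, set

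$$a(z,\xi)=\psi(\xi)\,\beta(x+s\omega)\,\Big(2-e^{-(s^2-|x|^2)/\varepsilon}\Big)\,\big(1-\chi(2s/\varepsilon)\big)\,\chi(\varepsilon s).\tag{4.5}$$

This amplitude is smooth and supported in $\varepsilon/2\le s\le2/\varepsilon$. Its rate of absorption along light rays is $k=-X(a^2)$. Define the locally finite sum

$$S(z,h)=\sum_{j\in\mathbb Z}\varepsilon^{-j(2\gamma+1)}\int k(\varepsilon^{-j}z,\xi)\cos(\varepsilon^{-j}\zeta\cdot h)\,d\xi .\tag{4.6}$$

It satisfies $S(\varepsilon z,\varepsilon h)=\varepsilon^{-2\gamma-1}S(z,h)$. The next lemma is the only step of the construction that uses $p>n/(n-2)$.

**Lemma 4.** *If $\varepsilon$ is small enough, then for each compact subset of $\Gamma$ there is $c>0$ such that*

$$S(z,0)\pm S(z,h)\ge c\,\ell_\pm(h)\tag{4.7}$$

*for all $z$ in that subset and all $h\in\mathbb R^{1+n}$.*

*Proof.* By scaling, it suffices to treat $2\varepsilon<s\le2$. On $\Gamma$,

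$$X(x+s\omega)=0,\qquad Xs=-1,\qquad X(s^2-|x|^2)=-2(s+\omega\cdot x)\le0 .$$

Along rays, the first two factors of (4.5) are thus constant, the next two are nonincreasing, and the last is nondecreasing. Hence $k=k^+-k^-$ with $k^\pm\ge0$, where $k^-$ is the term in which $X$ falls on $\chi(\varepsilon s)^2$.

*Absorption.* For $2\varepsilon<s\le2$, the second, fourth and fifth factors of (4.5) equal $1$. So

$$k^+(z,\xi)\ge\frac4\varepsilon\,e^{-(s^2-|x|^2)/\varepsilon}(s+\omega\cdot x)\,\psi^2 .$$

By Lemma 3(ii), the part $k^+$ of the term $j=0$ contributes at least

$$\frac{4c_0s}\varepsilon\,e^{-(s^2-|x|^2)/\varepsilon}\,\ell_\pm(h)\tag{4.8}$$

to $S(z,0)\pm S(z,h)$. The parts $k^+$ of all other terms contribute nonnegative amounts.

*Emission.* The function $k^-(\varepsilon^{-j}z,\cdot)$ vanishes unless $\varepsilon^{j-1}\le s\le2\varepsilon^{j-1}$. In our range only $j=1$ occurs. If $k^-(z/\varepsilon,\xi)\ne0$, then

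$$1\le s\le2,\qquad|x+s\omega|\le5\varepsilon,\qquad\text{and hence}\qquad s^2-|x|^2\le20\varepsilon .\tag{4.9}$$

The directions $\omega$ allowed by (4.9) have measure at most $C\varepsilon^{n-1}$, and $k^-\le C\varepsilon\psi^2$. Therefore $\int k^-(z/\varepsilon,\xi)\,d\xi\le C\varepsilon^n$. On the support of $\psi$ we also have $1\pm\cos(\zeta\cdot h/\varepsilon)\le4\varepsilon^{-2}\ell_\pm(h)$. The total negative contribution is thus at most

$$C\varepsilon^{-1}\,\varepsilon^{\,n-2-2\gamma}\,\ell_\pm(h),\tag{4.10}$$

with $C$ independent of $\varepsilon$.

Wherever this contribution is nonzero, (4.9) shows that (4.8) is at least $4c_0e^{-20}\varepsilon^{-1}\ell_\pm(h)$. Since $n-2-2\gamma>0$, we can fix $\varepsilon$ so small that (4.10) is at most half of this. Then $S(z,0)\pm S(z,h)$ is at least half of (4.8) throughout the range $2\varepsilon<s\le2$, which proves (4.7). $\square$

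From now on $\varepsilon$ and $L$ are fixed. Consider the slabs

$$\Sigma_j=\{z\in\Gamma:\ \varepsilon^{j+1}/2\le s\le2\varepsilon^{j-1}\}.$$

Since $4\varepsilon^{-2}<L$, the dilates of $\Sigma_j$ by distinct powers of $L$ are disjoint. If $w$ is supported in $\Sigma_j$, then

$$\Pi w(z)=\sum_{l\in\mathbb Z}L^{-l(1-\gamma)}w(L^lz)$$

has degree $1-\gamma$, and

$$K_{\Pi w}(z,z')=\sum_{l,l'}L^{lp\gamma+l'\gamma}K_w(L^lz,L^{l'}z'),\qquad\Theta(\Pi w)(z)=\sum_lL^{l(2\gamma+2)}\Theta(w)(L^lz).\tag{4.11}$$

We also fix smooth real functions $\varphi_j(z)=\varphi(\varepsilon^{-j}s)$, supported in $\Sigma_j$, with $\sum_{j\in\mathbb Z}\varphi_j^2=1$.

By (4.2), condition (4.3) forces the exact equation $\Theta(u)=0$. To solve it we use the Nash–Moser theorem in the following form [4, Part III, Theorem 1.1.3]:

*A smooth tame map, defined on an open subset of a tame Fréchet space and with values in a tame Fréchet space, is locally surjective if its derivative has a smooth tame family of right inverses.*

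Spaces of smooth vector-valued functions on a compact manifold with boundary are tame, and nonlinear differential operators between them are smooth tame maps [4, Part II].

Let $\mathcal X$ be the space of smooth maps $\Gamma\to\mathbb R^{m_0}$ of degree $1-\gamma$, and $\mathcal Y$ the space of smooth maps $\Gamma\to\mathbb R^{1+n}$ of degree $-2\gamma-2$. Division by powers of $s$ identifies both with spaces of smooth maps on $Q$. Call $w\in\mathcal X$ *free* if the vectors $\partial^\alpha w(z)$, $|\alpha|\le4$, are linearly independent at every point. The free maps form an open set.

**Lemma 5.** *For a suitable $m_0$ there is a free map in $\mathcal X$. If $w_0$ is free and $\vartheta_\mu\to\Theta(w_0)$ in $\mathcal Y$ as $\mu\to\infty$, then $\vartheta_\mu=\Theta(w_\mu)$ for large $\mu$, with $w_\mu\to w_0$ in $\mathcal X$.*

*Proof.* Take the map with components $\Pi(\varphi_jz^\alpha)$, where $j=0,1,2$ and $|\alpha|\le4$. Every point has a dilate, by a power of $L$, at which one of these three functions $\varphi_j$ is nonzero. There the linear combinations of the $\varphi_jz^\alpha$ realize all jets of order four. So the map is free.

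Let $w$ be free. The derivative of $\Theta$ at $w$ is

$$D\Theta(w)y=-p\langle\Box w,\partial y_t\rangle-p\langle\partial w_t,\Box y\rangle+\langle\partial\Box w,y_t\rangle+\langle w_t,\partial\Box y\rangle .$$

Suppose that $\langle\partial^\alpha w,y\rangle\equiv0$ for $|\alpha|\le3$. Repeated differentiation gives

$$\langle\partial^\alpha w,\partial^{\alpha'}y\rangle=(-1)^{|\alpha'|}\langle\partial^{\alpha+\alpha'}w,y\rangle\qquad\text{for }|\alpha|+|\alpha'|\le4 .$$

Hence $D\Theta(w)y=-2(p+1)\langle\partial\Box w_t,y\rangle$. To solve $D\Theta(w)y=\vartheta$, it therefore suffices to solve the pointwise linear system

$$\langle\partial^\alpha w,y\rangle=0\quad(|\alpha|\le3),\qquad-2(p+1)\langle\partial\Box w_t,y\rangle=\vartheta .$$

Its coefficient vectors are independent, so it has exactly one solution in their span. By uniqueness, this solution has degree $1-\gamma$. It is linear in $\vartheta$ and is a smooth function of the fourth-order jet of $w$. We have thus found a smooth tame family of right inverses.

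By the Nash–Moser theorem, $\Theta$ maps every neighbourhood of $w_0$ onto a neighbourhood of $\Theta(w_0)$. Since the spaces are metrizable, the assertion follows. $\square$

**Proposition 1.** *For some finite $m$ there is a smooth map $u:\Gamma\to\mathbb R^m$ of degree $1-\gamma$ which satisfies (4.3).*

*Proof.* Let $w_0$ be free, and write $K_0=K_{w_0}$ and $R(z)=S(z,0)+K_0(z,z)$. After multiplying $w_0$ by a small constant, we may assume that $R>0$ and that, for all $z,z',h$,

$$|K_0(z,z')|\le\tfrac12R(z)^{\frac p{p+1}}R(z')^{\frac1{p+1}},\qquad S(z,0)+S(z,h)+2K_0(z,z)>0.\tag{4.12}$$

Indeed, by homogeneity it is enough to consider $z,z'$ in a compact set, where Lemma 4 applies. Below, $\mu$ is a large integer.

*Step 1: the main waves.* Define $U:\Gamma\to L^2(\mathbb R^n_\xi;\mathbb C)$ by

$$U(z)(\xi)=\frac{a(z,\xi)}{\mu|\xi|}\,e^{\mathrm i\mu\zeta\cdot z}.$$

Since $\zeta$ is a null vector, $U_t=\mathsf Ve^{\mathrm i\mu\zeta\cdot z}$ and $-\Box U=\mathsf Fe^{\mathrm i\mu\zeta\cdot z}$, with

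$$\mathsf V=-\mathrm ia+\frac{a_t}{\mu|\xi|},\qquad\mathsf F=2\mathrm iXa-\frac{\Box a}{\mu|\xi|}.$$

Consequently,

$$K_U(z,z')=\operatorname{Re}\int\mathsf F(z,\xi)\overline{\mathsf V(z',\xi)}\,e^{\mathrm i\mu\zeta\cdot(z-z')}\,d\xi,\tag{4.13}$$

$$\Theta(U)=\int\Big(\operatorname{Re}\big(p\,\mathsf F\,\partial\overline{\mathsf V}-\overline{\mathsf V}\,\partial\mathsf F\big)+(p+1)\mu\,\zeta\operatorname{Im}\big(\mathsf F\overline{\mathsf V}\big)\Big)\,d\xi.\tag{4.14}$$

The product $\mathsf F(z)\overline{\mathsf V(z')}$ is a polynomial in $1/\mu$ with smooth coefficients. Its constant term is $-2(Xa)(z)\,a(z')$, which is real and equals $k$ when $z=z'$. In particular, the term of order $\mu$ in (4.14) vanishes, and $\Theta(U)$ converges in $C^\infty$ as $\mu\to\infty$.

Put $U_j(z)=\varepsilon^{j(1-\gamma)}U(\varepsilon^{-j}z)$, which is supported in $\Sigma_j$, and let

$$A_\mu=\Pi U_0\oplus\Pi U_1\oplus\Pi U_2 .$$

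Note that $\Pi U_j=\sum_lU_{j+3l}$. As $\mu\to\infty$, the following hold, also along any subsequence.

(a) $\Theta(A_\mu)$ converges in $\mathcal Y$ to some $\vartheta$.

(b) $K_{A_\mu}(z,z)\to S(z,0)$ in $C^2$ on compact subsets of $\Gamma$.

(c) If $z_\mu\to z\in\Gamma$, then $K_{A_\mu}(z_\mu,z_\mu+h/\mu)-S(z,h)$ tends to zero with its derivatives in $h$ of order at most two. The convergence is uniform for bounded $h$ such that $z_\mu+h/\mu\in\Gamma$.

(d) If $z_\mu,z'_\mu$ converge in $\Gamma$ and $\mu\,d(z_\mu,z'_\mu)\to\infty$, then $K_{A_\mu}(z_\mu,z'_\mu)\to0$.

Property (a) follows from (4.11). For (b) and (c), only the terms $l=l'$ of (4.11) survive near the diagonal. There

$$K_{A_\mu}(z,z')=\sum_{j\in\mathbb Z}\varepsilon^{-j(2\gamma+1)}K_U(\varepsilon^{-j}z,\varepsilon^{-j}z'),$$

and it remains to compare (4.13) with (4.6). For (d), only finitely many terms of (4.11) occur, and in each of them $|L^lz_\mu-L^{l'}z'_\mu|\ge c\,d(z_\mu,z'_\mu)$. Lemma 3(i) then applies to (4.13).

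We now reduce to finitely many components. For fixed $\mu$, the projections of $A_\mu$ onto the first $M$ vectors of an orthonormal basis converge to $A_\mu$ as $M\to\infty$, with all derivatives, uniformly on compact sets. They also have degree $1-\gamma$. Replace $A_\mu$ by such a projection, with $M=M(\mu)$ so large that $\Theta(A_\mu)$ and $K_{A_\mu}$ change by at most $1/\mu$ in $C^\mu$, for points with $1/\mu\le s\le\mu$. Then (a)–(d) still hold.

*Step 2: approximate cancellation of $\Theta$.* Let $\eta=(1,\eta')\in\mathbb R^{1+n}$, and let $b$ be real, smooth and supported in some $\Sigma_j$. For $W=\mu^{-2}be^{\mathrm i\mu\eta\cdot z}$ we have

$$W_t=\mu^{-1}\big(\mathrm ib+O(\mu^{-1})\big)e^{\mathrm i\mu\eta\cdot z},\qquad-\Box W=\big((1-|\eta'|^2)b+O(\mu^{-1})\big)e^{\mathrm i\mu\eta\cdot z}.\tag{4.15}$$

The remainders are polynomials in $1/\mu$ with smooth coefficients. The computation leading to (4.14) gives

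$$\Theta(W)\to b^2P(\eta)\quad\text{in }C^\infty,\qquad P(\eta)=(p+1)(|\eta'|^2-1)\,\eta .$$

Let $\eta_0,\dots,\eta_{2n}$ be the vectors $(1,0)$ and $(1,\pm2e_1),\dots,(1,\pm2e_n)$. The vectors $P(\eta_i)$ span $\mathbb R^{1+n}$ and satisfy

$$6nP(\eta_0)+\sum_{i\ge1}P(\eta_i)=0 .$$

Expand $-\vartheta-\Theta(w_0)$ in these vectors, and add a large multiple of $s^{-2\gamma-2}$ times this relation. We obtain smooth, strictly positive functions $c_i$ of degree $-2\gamma-2$ such that

$$\sum_ic_iP(\eta_i)=-\vartheta-\Theta(w_0).$$

Define

$$B_\mu=\bigoplus_{i=0}^{2n}\ \bigoplus_{j=0}^2\Pi\big(\mu^{-2}\sqrt{c_i}\,\varphi_j\,e^{\mathrm i\mu\eta_i\cdot z}\big).$$

By (4.11) and $\sum_j\varphi_j^2=1$, we have $\Theta(B_\mu)\to-\vartheta-\Theta(w_0)$ in $\mathcal Y$. Because of the factor $\mu^{-1}$ in (4.15), the kernel $K_{B_\mu}$ tends to zero in each of the senses used in (b), (c) and (d).

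*Step 3: exact cancellation.* We have $-\Theta(A_\mu)-\Theta(B_\mu)\to\Theta(w_0)$. Lemma 5 gives $w_\mu\to w_0$ such that, for large $\mu$, the map

$$u_\mu=A_\mu\oplus B_\mu\oplus w_\mu$$

satisfies $\Theta(u_\mu)=0$. It has degree $1-\gamma$ and finitely many components. Its kernel satisfies (b), (c) and (d), with the respective limits

$$R(z),\qquad S(z,h)+K_0(z,z),\qquad K_0(z,z'),\tag{4.16}$$

where in the last case $z,z'$ are the limits of the two sequences. In particular, $K_{u_\mu}(z,z)>0$ on $\Gamma$ for large $\mu$, so $J_\mu:=J_{u_\mu}$ is defined.

*Step 4: verification of (4.3).* We claim that $-1<J_\mu\le1-d^2/\mu$ on $Q\times Q$ for all large $\mu$. Otherwise, along a subsequence, there are distinct points $z_\mu,z'_\mu\in Q$ at which one of the two inequalities fails. After passing to further subsequences, two cases remain.

*Case I: $\mu\,d(z_\mu,z'_\mu)\to\infty$.* Choose representatives which converge in $\Gamma$. By (4.16) and (4.12), $\limsup|J_\mu(z_\mu,z'_\mu)|\le\frac12$. Since $d$ is bounded, both inequalities hold for large $\mu$. This is a contradiction.

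*Case II: $\mu\,d(z_\mu,z'_\mu)$ is bounded.* Choose representatives such that

$$z_\mu\to z\in\Gamma,\qquad z'_\mu=z_\mu+h_\mu/\mu,\qquad h_\mu\to h_*,\qquad d(z_\mu,z'_\mu)\le C|h_\mu|/\mu .$$

The function $D_\mu(h)=1-J_\mu(z_\mu,z_\mu+h/\mu)$ is defined on a convex set containing $0$ and $h_\mu$. By (4.16), its difference from

$$D(h)=\frac{S(z,0)-S(z,h)}{R(z)}$$

tends to zero in $C^2$ on bounded parts of that set. By (4.12), $D(h_*)<2$. Hence $J_\mu(z_\mu,z'_\mu)>-1$ for large $\mu$.

By Lemma 4, $D(h)>0$ for $h\ne0$, and $\nabla^2D(0)$ is positive definite. By (4.2) and $\Theta(u_\mu)=0$, we have $D_\mu(0)=0$ and $\nabla D_\mu(0)=0$. It follows that, for large $\mu$,

$$D_\mu(h_\mu)\ge c|h_\mu|^2\ge c'\mu^2d(z_\mu,z'_\mu)^2 .$$

If $h_*\ne0$ this comes from the convergence, and if $h_*=0$ it comes from Taylor's formula. Again both inequalities hold, a contradiction.

So $u=u_\mu$ satisfies (4.3) for any sufficiently large $\mu$. $\square$

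*Proof of Theorem 2.* Let $u^*$ be the map given by Proposition 1, and let $N$ and $G$ be given by Lemma 2. The velocity $u^*_t$ has degree $-\gamma$, and it never vanishes because $K_{u^*}(z,z)>0$. Thus

$$cs^{-\gamma}\le|u_t^*|\le Cs^{-\gamma}\qquad\text{on }\Gamma.\tag{4.17}$$

By homogeneity, $\nabla^2G(v)$ is comparable to $|v|^{p-1}I$, and $|\nabla^3G(v)|\le C|v|^{p-2}$. The function $G_1=G-\frac\lambda2|v|^2$ therefore tends to $+\infty$ at infinity and has positive definite Hessian for $|v|\ge R_0$, say.

Take $A>\max_{|v|\le R_0}G_1$. Choose a smooth, convex, nondecreasing function $\theta$ with $\theta=0$ on $(-\infty,A]$ and $\theta'=1$ on $[A+1,\infty)$, and set $f=\theta\circ G_1$. This function is even and nonnegative, and it vanishes in a neighbourhood of $\{|v|\le R_0\}$. It is smooth, with nonnegative Hessian everywhere. For large $|v|$ we have $\lambda v+\nabla f(v)=\nabla G(v)$. Since $\lambda>0$, both $(\mathcal A_p)$ and (i) hold.

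Extend $u^*(-1,\cdot)$ and $u^*_t(-1,\cdot)$ from the closed unit ball to smooth functions $u_0,u_1$ supported in $\{|x|\le2\}$. For $T=L^{-l}$, with $l$ a large integer, take the data

$$u(0,x)=T^{1-\gamma}u_0(x/T),\qquad u_t(0,x)=T^{-\gamma}u_1(x/T).$$

On $\{|x|\le T\}$ they agree with the data of $u^*$ at time $-T$. They are supported in $\{|x|\le2T\}$, and their norm in $H^{r+1}\times H^r$ is $O(T^{r_c-r})$ for $r\ge0$. This gives (iii).

If $T$ is small, then (4.17) and (i) show that $\bar u(t,x)=u^*(t-T,x)$ solves $(GW)$ in the cone $\{0\le t<T,\ |x|\le T-t\}$. Let $u$ be the strong solution with the above data. The local energy inequality and the monotonicity of $\nabla g$ give

$$\frac d{dt}\,\frac12\int_{|x|\le T-t}|\partial(u-\bar u)|^2dx\le-\int_{|x|\le T-t}\langle\nabla g(u_t)-\nabla g(\bar u_t),u_t-\bar u_t\rangle\,dx\le0 .$$

Hence $u=\bar u$ in the cone, and (4.1) follows from (4.17).

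Finally, let $r_c<r<n/2$, and define $q$ by $n/q=n/2-r$. Sobolev's inequality and (4.1) give

$$\|u_t(t)\|_{H^r}\ge c\|u_t(t)\|_{L^q(|x|\le T-t)}\ge c'(T-t)^{r_c-r}\to\infty .$$

The same conclusion follows for all larger $r$. $\square$

**Corollary 1.** *Let $\lambda>0$.*

(i) *Let $n=3$ and $p\ge1$. The solutions of $(GW)$ with data in $C_c^\infty$ are globally smooth for every $m$ and every $f$ satisfying $(\mathcal A_p)$ if and only if $p\le3$.*

(ii) *Let $n\ge3$ and $k>2$. There are $m$, $p$, a function $f$ satisfying $(\mathcal A_p)$, and data in $C_c^\infty$, for which the strong solution is not bounded in $H^k\times H^{k-1}$ on some finite time interval.*

*Proof.* Part (i) combines Theorems 1 and 2. For (ii), apply Theorem 2 with $p>n/(n-2)$ so close to $n/(n-2)$ that $r_c<k-1$. $\square$

*Remark 1.* Up to time $T$, the solution in Theorem 2 is supported in $\{|x|\le3T\}$, by finite speed of propagation. The same singularity therefore occurs for the Dirichlet problem in any bounded domain of $\mathbb R^n$, where the potential $\Phi(u)=\frac12\int|\nabla u|^2$ is strongly convex.

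*Remark 2.* Corollary 1(ii) is consistent with Lemma 1, because the exponent $\sigma$ in that lemma depends on $f$.

*Remark 3.* The integer $m$ and the norm $N$ depend on $n$ and $p$, and the proof gives no explicit bound for $m$. It does not yield blow-up for $m=1$ or for the Euclidean norm. We do not exclude that the solution loses smoothness outside the cone before time $T$. For $n\ge4$ we make no claim about the range $p\le n/(n-2)$.
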